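# Multi-armed Bandits with a Compensation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known-compensation multi-armed bandit (KCMAB) problem of Wang and Huang, a controller pays short-term players to pull arms that do not have the best empirical mean. We ask how small the regret can be when the total payment may not exceed $B$. Over long horizons the regret per step decays like $e^{-\Gamma B}$, and we determine the optimal rate $\Gamma$. We first prove a lower bound that holds on every instance, even if the controller knows the reward distributions. With two arms, a policy that knows only $B$ matches it on every instance. With $N$ arms and smallest gap $\Delta$, we give a policy with rate
$$\Gamma=\frac{8\Delta}{\rho_N},\qquad \rho_N=2+2W\big((N-2)e^{(N-3)/2}\big),$$
where $W$ is the Lambert function, and we prove that this constant is optimal for every $N$. We also find the optimal rate when the budget is imposed in expectation, and show that adapting to all the gaps costs a factor $\Theta(\log N)$.

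## 1 Introduction

In a stochastic multi-armed bandit, a controller repeatedly chooses among $N$ arms with unknown reward distributions. Its regret is the reward lost by not always choosing the best arm. On many platforms the choices are made by customers, each of whom comes once and takes the product with the best average rating. Wang and Huang [13] modelled this as the KCMAB problem: to have another arm pulled, the controller must pay the difference in empirical means.

They gave three policies with $O(\log T)$ regret and $O(\log T)$ expected compensation over $T$ steps. They also proved a compensation lower bound of order $\sum_i\Delta_i\log T/KL_i$ for policies with subpolynomial regret, where $\Delta_i$ and $KL_i$ are the gap and the divergence between arm $i$ and the best arm. They noted that regret trades off against compensation and that real budgets are limited. Their bounds do not say what a given budget buys.

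A budget raises a difficulty that expected payments hide. Take two arms with means $0.9$ and $0.8$, and suppose the better one starts with twenty zeros. It then needs about 160 more pulls, and payments of about 24, before players choose it unaided. These pulls cause no regret, and even a controller that knows the means must pay for them. If the money runs out first, the best arm may never be pulled again. A good policy must therefore pay both to find the best arm and to repair its rating. Our exact constants account for both costs.

### 1.1 Related works

Frazier et al. [5] and Han et al. [7] characterized trade-offs between reward and payments in Bayesian models with discounting. The non-Bayesian model of [13] has been extended to drifting feedback [10] and linear rewards [12]. Agrawal and Tulabandhula [1] discuss a cap on payments under adversarial contexts. We know of no earlier determination of the regret as a function of the budget in KCMAB.

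The closest lower bound is due to Banihashem et al. [3]. They show that unpaid players who act within confidence intervals of parameter $\eta$ suffer regret $Te^{-O(\eta)}$, and that optimistic players match this up to the constant in the exponent. We use their basic trap: the best arm starts badly while another arm's average never falls. In our setting the controller can pay to escape, and we find the exact exponent.

Our changes of measure follow Lai and Robbins [8]. The two $\log N$ results adapt ideas from best-arm identification with a fixed number of samples, namely Successive Rejects [2] and the flipped instances of Carpentier and Locatelli [4]. The index in Section 4.2 is the Gaussian reward-biased index of Liu et al. [9], with a fixed bias.

The constant $\theta$ below is the Cramér–Lundberg coefficient of ruin theory. Exponents of this kind also occur in survival bandits [11]. The equation for $\gamma$ is what the method of Glynn and Whitt [6] suggests for a sum of running averages.

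### 1.2 Our contributions

1. We define an explicit constant $\gamma$ and prove that no policy exceeds the rate $\gamma$ on any instance (Theorem 1). A simple policy attains $\gamma/(N-1)$ (Theorem 4). This settles every two-armed instance, and the factor $N-1$ cannot be improved (Theorem 3).
2. Our main result is that the best guarantee in terms of the gap is exactly $8\Delta/\rho_N$, for every $N$ (Theorems 2 and 5). The optimal policy needs neither $\Delta$ nor $T$.
3. If only the expected compensation is limited, the optimal guarantee in terms of the best arm's law and the second-best mean is exactly $\theta/(N-1)$ (Theorems 3 and 4).
4. The UCB policy of [13] pays $O(H\log T)$, where $H=\sum_{i\ge2}1/\Delta_i$. This suggests a rate of order $1/H$. We show that the best possible guarantee is $\Theta(1/(H\log N))$ (Theorems 3 and 6).

## 2 Model and notations

An instance consists of $N\ge2$ distributions $D_i$ on $[0,1]$ with means $\mu_i$. When discussing regret on one instance, we assume $\mu_1>\mu_2\ge\dots\ge\mu_N$ and put $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$. The $k$-th pull of arm $i$ returns $X_{i,k}\sim D_i$, and all these rewards are independent. We write $\bar X_{i,k}$ for the average of the first $k$ of them, and $[n]=\{1,\dots,n\}$.

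Let $N_i(t)$ and $\hat\mu_i(t)$ be the number of pulls and the empirical mean of arm $i$ before step $t$. The first $N$ steps pull each arm once, free of charge. After that, as in [13], the controller obtains a pull of arm $a(t)$ by paying $\max_j\hat\mu_j(t)-\hat\mu_{a(t)}(t)$. Let $C(T)$ be the total payment, and set
$$Com(T)=\mathbb E[C(T)],\qquad Reg(T)=\mathbb E\sum_{t\le T}\Delta_{a(t)}.$$
A policy has **budget** $B$ if $C(T)\le B$ on every run. It has **soft budget** $B$ if $Com(T)\le B$ on every instance.

A policy, defined for all large $B$, **attains the rate** $\Gamma$ on an instance if for every $\lambda<\Gamma$ and all large $B$,
$$Reg(T)\le 2B+Te^{-\lambda B}\quad\text{for all }T.$$
A finite set of instances **limits the rate to** $\Gamma(\cdot)$ if the following holds for every $\eta>0$, all large $B$ and all $T\ge B^2$. Every policy with budget $B$ has, on some instance $\nu$ of the set,
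$$Reg(T)\ge Te^{-(\Gamma(\nu)+\eta)B}.$$
Here the policy may be randomized and may know $T$ and the set. Thresholds for $B$ and terms $o(B)$ may depend on the instances and on fixed parameters, but not on $T$.

**The constants $\gamma$ and $\theta$.** Let $V$ be exponential with mean 1, and let $\psi(s)=\log\mathbb E e^{-sX_{1,1}}$. Define $m(\lambda)=-\mathbb E[\psi(\lambda V)]/\lambda$ and
$$\gamma=\sup\{\lambda>0: m(\lambda)>\mu_2\},\qquad \theta=\sup\{\lambda>0:-\psi(\lambda)/\lambda>\mu_2\}.$$
If $D_1$ is a point mass, then $\gamma=\theta=\infty$. Otherwise $m(\lambda)$ and $-\psi(\lambda)/\lambda$ are continuous and strictly decreasing. Hoeffding's lemma states that $\log\mathbb E e^{s(X-\mathbb EX)}\le s^2/8$ for $X\in[0,1]$. It gives
$$m(\lambda)\ge\mu_1-\lambda/4,\qquad\gamma\ge4\Delta,\qquad\theta\ge8\Delta.\tag{1}$$

**The constant $\rho_N$.** On $[1/2,\log2)$, the functions $2r-1$ and $1/(2e^{-r}-1)=\sum_{k\ge1}(e^r/2)^k$ are nonnegative, increasing and convex. Their product is therefore convex, and it increases from $0$ to $\infty$. Let $r(\kappa)$ be its inverse, which is increasing and concave. Define
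$$\rho(\kappa)=\kappa+1+2r(\kappa)=2+2\kappa e^{-r(\kappa)},\qquad\rho_N=\rho(N-2).\tag{2}$$
The two expressions agree by the definition of $r$, and they yield the Lambert formula in the abstract. The function $\rho$ is concave, with $\rho(0)=2$ and $\rho'\ge1$. Numerically, $\rho_2=2$, $\rho_3\approx3.134$, and $\rho_N-N\to2\log2-1$.

Finally, let $L=\sum_{k=1}^{N-1}1/k$. The main text gives proof sketches, and the supplementary material contains the full proofs.

## 3 Regret lower bounds

Define the **bill** of arm $i$ at level $\ell$ by
$$A_i^\ell(n)=\sum_{k=1}^n(\ell-\bar X_{i,k})^+.$$

**Fact 1.** *Let $\ell<\mu_a$. With probability at least $(\mu_a-\ell)/(1-\ell)$, we have $\bar X_{a,k}\ge\ell$ for all $k$. On this event, pulling an arm $i\ne a$ more than $n$ times costs at least $A_i^\ell(n)$.*

The first claim is Doob's inequality for the reverse martingale $1-\bar X_{a,k}$. The second holds because pull $k+1$ of arm $i$ costs at least $(\ell-\bar X_{i,k})^+$. We call $a$ the *anchor*.

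**Theorem 1.** *Every single instance with $\gamma<\infty$ limits the rate to $\gamma$.*

**Proof Sketch:** Use arm 2 as the anchor. In a sum of $n$ running averages, the $k$-th reward has weight about $\log(n/k)$. For uniformly random $k$ this weight is nearly exponential, which explains $V$. We tilt each reward of arm 1 in proportion to its weight and choose $n$ so that the bill exceeds $B$. $\Box$

The theorem also constrains policies without a budget. Switching such a policy to greedy play just before it overspends shows that, for $\lambda>\gamma$, large $B$ and $T\ge B^2$,
$$Reg(T)/T+\Pr[C(T)>B]\ge e^{-\lambda B}.$$

**Theorem 2.** *Fix $N\ge2$ and $\varepsilon>0$. For all small enough $\Delta$, the relabelings of the Bernoulli instance with means*
$$\Big(\tfrac12+\Delta,\ \tfrac12,\ \tfrac12-\tfrac{N-1}{\rho_N}\Delta,\ \dots,\ \tfrac12-\tfrac{N-1}{\rho_N}\Delta\Big)$$
*limit the rate to $(1+\varepsilon)\,8\Delta/\rho_N$.*

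**Proof Sketch:** Use the arm of mean $1/2$ as the anchor. Let all other arms follow the same slowly improving reward profile for $n$ pulls. The best arm is the one that the policy leaves until last. Its rating needs further paid pulls to recover, and the budget runs out before pull $e^rn$, where $r=r(N-2)$. $\Box$

**Theorem 3.** *Fix $N\ge2$ and $\varepsilon>0$.*

*(a) The relabelings of some Bernoulli instance limit the rate to $(1+\varepsilon)\gamma/(N-1)$.*

*(b) Given $D_1$ and $\mu_2$ with $\theta<\infty$, some instance with these data has relabelings that limit the rate to $\theta/(N-1)$, even for soft budgets.*

*(c) Some set of $N-1$ instances limits the rate to $(8+\varepsilon)/(LH(\nu))$, even for soft budgets.*

**Proof Sketch:** Start from an instance in which the anchor is best, and assign each other arm a fraction of the budget. Some arm receives at most its fraction with probability bounded below. We change that arm into the best one. $\Box$

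## 4 Regret upper bounds

Our policies share one framework. Put $n_0=\lceil\sqrt B\rceil$, $M=\lceil B^{3/2}\rceil$ and $B'=B-Nn_0$. An arm is *established* once it has $M$ pulls. A *leader* is an arm with the largest empirical mean, and this mean is the *level*.

> **Algorithm 1: Budgeted exploration with a given rule.**
> 1. Pull every arm $n_0$ times.
> 2. Repeat until the rule stops:
>    - If no leader is established, pull a leader, which is free.
>    - Otherwise call the rule. It either stops or names an unestablished arm, which is pulled with compensation.
> 3. Pull a leader in all remaining steps.

Step 1 costs at most $Nn_0$. Step 2 never pulls an established arm, which has three consequences:

- It ends within $NM$ pulls.
- The level never decreases from one call to the next.
- The first established arm receives no money from the rule.

### 4.1 The equal-share policies

The *equal-share rule* names any unestablished arm on which it has spent at most $B'/(N-1)-1$. Its *soft version* names any unestablished arm $i$ with
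$$N_i(t)\big(\max_j\hat\mu_j(t)-\hat\mu_i(t)\big)\le h_0:=\frac{B'-2N\sqrt M}{N-1}.$$
Each version stops when no arm qualifies.

**Theorem 4.** *The equal-share policy has budget $B$ and attains the rate $\gamma/(N-1)$ on every instance. Its soft version has soft budget $B$ and attains the rate $\theta/(N-1)$ on every instance.*

**Proof Sketch:** Established arms have accurate means, so the level is at most about $\mu_2$ until arm 1 is established. The first policy therefore fails only if the bill of arm 1 exceeds its share. We bound this probability by showing that the weights of the rewards in a bill are dominated by $V$ in convex order. The soft version fails only if a random walk crosses $h_0$. $\Box$

A controller that knows the best arm can give it all of $B'$, and the same proof gives the rate $\gamma$. So Theorem 1 is tight for every $N$, and not knowing the best arm costs a factor of exactly $N-1$ in the worst case.

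### 4.2 The offset index policy

By (1), equal shares guarantee the rate $4\Delta/(N-1)$. Pooling the money nearly doubles this when $N$ is large. Put
$$h=B\,\rho'(N-2)/\rho_N.$$
The *offset rule* stops if all arms are established or if it has spent more than $B'-1$. Otherwise it names an unestablished arm that maximizes $\hat\mu_i(t)+h/N_i(t)$.

**Theorem 5.** *The offset index policy has budget $B$ and attains the rate $8\Delta/\rho_N$ on every instance.*

**Proof Sketch:** Consider the lowest value ever taken by the index of arm 1. A low value is unlikely. A high value restricts what can be spent on the other arms. Each value leads to an exponential bound, parametrized by some $\kappa\ge0$, with exponent about
$$8\Delta\,\frac{B+(\kappa-N+2)h}{\rho(\kappa)}.$$
Our choice of $h$ makes the numerator proportional to the tangent of $\rho$ at $N-2$. By concavity, the exponent is smallest at that point. $\Box$

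### 4.3 The elimination policy

The *elimination rule* starts with all arms as survivors, except the first established one. It runs stages $k=N-1,\dots,1$ with allowances $s_k=B'/(kL)$. In stage $k$, with current level $\ell'$:

- If an unestablished survivor $i$ has $A_i^{\ell'}(N_i(t))\le s_k$, name it.
- Otherwise let $\tau_i$ be the least $n\le N_i(t)$ with $A_i^{\ell'}(n)>s_k$, or $\infty$ if there is none. Remove a survivor with the smallest $\tau_i$ and go to the next stage.

The rule stops after stage 1.

**Theorem 6.** *The elimination policy has budget $B$ and attains the rate $1/(4LH)$ on every instance.*

**Proof Sketch:** Suppose arm 1 is removed in stage $k$. Either it ran up a large bill at a level well below $\mu_1$, or it used its allowance faster than an arm with gap at least $k/(2H)$. Both events are exponentially unlikely. $\Box$

## 5 Examples

We compare with [13] by taking $B=b\log T$.

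**Two arms.** By Theorems 1 and 4, the optimal regret is $T^{1-b\gamma+o(1)}$ if $b<1/\gamma$, and $O(\log T)$ if $b>1/\gamma$.

**Many arms.** By Theorem 5, any $b>\rho_N/(8\Delta)$ gives $O(\log T)$ regret on every instance with gap at least $\Delta$. By Theorem 2, any constant below $\rho_N/8$ forces polynomial regret on some Bernoulli instance with a small gap.

**No constant multiple of $\Delta\log T/KL(D_2,D_1)$ is always enough.** Take two Bernoulli arms with means $1-q$ and $1-d$, where $q<d<1/2$, and put $y=\log((1-q)/q)$. Since $\log(1-q+qe^s)\ge\log(1-q)+(s-y)^+$,
$$\lambda(\mu_2-m(\lambda))\ge-\lambda d+\log(1-q)+\lambda e^{-y/\lambda}.$$
At $\lambda=y/\log(1/(2d))$ the right side equals $\lambda d+\log(1-q)$, which is positive for small $q$. Hence $\gamma\le y/\log(1/(2d))$. Meanwhile $KL(D_2,D_1)/\Delta\sim y$ as $q\to0$.

So the threshold $1/\gamma$ exceeds $\Delta/KL(D_2,D_1)$ by a factor of at least $\log(1/(2d))-o(1)$, which is unbounded as $d\to0$. Below this threshold, even a fully informed controller has polynomial regret.

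## 6 Conclusion

We determined how fast regret falls with the compensation budget in KCMAB. The rate is exact on every two-armed instance, and the best guarantee in terms of the gap is exact for every number of arms. The results are asymptotic in $B$. For guarantees in terms of $H$ we found the order, but our constants differ by a factor of 32.

## References

[1] P. Agrawal and T. Tulabandhula. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853, 2020.

[2] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[3] K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: exploration under myopic behavior. arXiv:2302.07425, 2023.

[4] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[5] P. Frazier, D. Kempe, J. Kleinberg and R. Kleinberg. Incentivizing exploration. EC, 2014.

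[6] P. Glynn and W. Whitt. Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. Journal of Applied Probability 31A, 1994.

[7] L. Han, D. Kempe and R. Qiang. Incentivizing exploration with heterogeneous value of money. arXiv:1512.08427, 2015.

[8] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics 6, 1985.

[9] X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya and P. R. Kumar. Exploration through reward biasing: reward-biased maximum likelihood estimation for stochastic multi-armed bandits. ICML, 2020.

[10] Z. Liu, H. Wang, F. Shen, K. Liu and L. Chen. Incentivized exploration for multi-armed bandits under reward drift. arXiv:1911.05142, 2019.

[11] C. Riou, J. Honda and M. Sugiyama. The survival bandit problem. arXiv preprint, 2022.

[12] H. Wang et al. Incentivizing exploration in linear bandits under information gap. arXiv:2104.03860, 2021.

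[13] S. Wang and L. Huang. Multi-armed bandits with compensation. NeurIPS, 2018. arXiv:1811.01715.

# Supplementary Material

Each lemma is proved after the theorem that first uses it. For a finite set $S$ of positive integers, define
$$w_j(S)=\sum_{k\in S,\,k\ge j}\frac1k,\qquad Y_i^\ell(S)=\sum_{k\in S}(\ell-\bar X_{i,k})=\sum_jw_j(S)(\ell-X_{i,j}).$$
Note that $A_i^\ell(n)\ge Y_i^\ell([n])$.

## A Proof of Theorem 1

**Lemma 1.** *The weights $w_j=w_j(S)$ satisfy:*

*(a) $\sum_jw_j=|S|$, and $\sum_{j\le n}w_j\le rn+e^{-r}|S|$ for all $n$ and all $r\ge0$.*

*(b) $\sum_j\phi(w_j)\le|S|\,\mathbb E\phi(V)$ for every convex $C^2$ function $\phi$ with $\phi(0)=0$. In particular, $\sum_jw_j^2\le2|S|$.*

**Lemma 2.** *Let $P$ be the law of the rewards in a fixed instance with a unique best arm. Let $Q$ be a product law that differs from $P$ in $O(B)$ rewards, each with log-likelihood ratio $O(\log B)$ in absolute value, $Q$-almost surely. Suppose that $KL(Q,P)\le\Gamma B+o(B)$. Suppose also that, with $Q$-probability bounded below, the best arm is pulled $O(B)$ times in $T\ge B^2$ steps. Then $Reg(T)\ge Te^{-\Gamma B-o(B)}$ under $P$.*

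Fix $\lambda>\gamma$ and choose $\ell$ with $m(\lambda)<\ell<\mu_2$. Let $\phi(w)=\lambda w\ell+\psi(\lambda w)$. This function is convex and $\lambda$-Lipschitz, and $\phi(0)=0$. Put
$$a=\mathbb E\phi(V)=\lambda(\ell-m(\lambda))>0,\qquad b=\mathbb E[V\phi'(V)]/\lambda\ge a/\lambda.$$

Write $w_k=w_k([n])$ and $Y=Y_1^\ell([n])$. Define $Q$ by
$$\frac{dQ}{dP}=\exp\Big(\lambda Y-\sum_{k\le n}\phi(w_k)\Big).$$
This tilts the first $n$ rewards of arm 1 independently, each with log-likelihood ratio $O(\log n)$.

For $u\in(0,1]$ we have $w_{\lceil un\rceil}\to\log(1/u)$ and $w_{\lceil un\rceil}\le1+\log(1/u)$. Dominated convergence gives
$$\mathbb E_QY=\sum_kw_k\phi'(w_k)/\lambda=bn+o(n),\qquad KL(Q,P)=(\lambda b-a)n+o(n).$$
Take $n=\lceil(1+\eta)B/b\rceil$, with $\eta>0$ small enough that $KL(Q,P)\le\lambda B$ for large $B$. By Lemma 1(b), $\mathrm{Var}_QY=O(n)$, so $Q(Y>B)\to1$.

Apply Fact 1 with anchor 2, whose law is unchanged. With $Q$-probability bounded below, arm 1 is pulled at most $n$ times. Lemma 2 gives $Reg(T)\ge Te^{-\lambda B-o(B)}$, uniformly over policies. Since $\lambda>\gamma$ was arbitrary, the theorem follows. $\Box$

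### A.1 Proof of Lemma 1

Exchanging sums gives $\sum_{j\le n}w_j=\sum_{k\in S}\min(1,n/k)$. For large $n$ this equals $|S|$. For every $n$ it is at most
$$e^{-r}|S|+\int_0^\infty\big(\min(1,n/u)-e^{-r}\big)^+du=e^{-r}|S|+rn.$$
This proves (a).

The weights are nonincreasing, so (a) implies
$$\sum_j(w_j-r)^+\le|S|e^{-r}=|S|\,\mathbb E(V-r)^+.$$
Part (b) now follows from $\phi(w)=\phi'(0)w+\int_0^\infty(w-r)^+\phi''(r)\,dr$. $\Box$

### A.2 Proof of Lemma 2

Let $E$ be the event in the statement. Under $Q$, the log-likelihood ratio has variance $O(B\log^2B)$. By Chebyshev's inequality it is at most $KL(Q,P)+B^{2/3}$ with probability $1-o(1)$. Therefore
$$P(E)\ge e^{-\Gamma B-o(B)}\big(Q(E)-o(1)\big).$$
Finally, $Reg(T)\ge\Delta(T-O(B))P(E)$. $\Box$

## B Proof of Theorem 2

Put $K=N-1$, $r=r(K-1)$, $\rho=\rho_N$, $z=\Delta/\rho$ and $\ell=1/2-\Delta^2$. By (2),
$$\rho=K+2r,\qquad\rho e^r=2e^r+2(K-1).\tag{3}$$
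Fix an anchor of mean $1/2$ and call the other $K$ arms challengers. In the instance $P_j$, challenger $j$ has mean $1/2+\Delta$ and the other challengers have mean $1/2-Kz$.

**The profile.** Let
$$f(u)=\begin{cases}K-2+2\log(1/u),&0<u\le1,\\ 2\log(e^r/u)-\rho,&1<u\le e^r,\end{cases}\qquad p(u)=\tfrac12-\min\{zf(u),\tfrac14\}.$$
Writing $kl$ for the Bernoulli divergence, define
$$b=(K-1)\int_0^1(\ell-p(u))\log\frac1u\,du+\int_0^{e^r}(\ell-p(u))\log\frac{e^r}u\,du,$$
$$I=(K-1)\int_0^1kl\big(p(u),\tfrac12-Kz\big)\,du+\int_0^{e^r}kl\big(p(u),\tfrac12+\Delta\big)\,du.$$

We evaluate these as $\Delta\to0$. Direct integration gives
$$\int_0^1f=K,\qquad\int_0^1f(u)\log\frac1u\,du=K+2,\qquad\int_0^1(f-K)^2=4,$$
$$J_1:=\int_1^{e^r}\log\frac{e^r}u\,du=e^r-1-r,\qquad J_2:=\int_1^{e^r}\log^2\frac{e^r}u\,du=2e^r-2-2r-r^2.$$
Also $kl(x,y)\le(x-y)^2/(y(1-y))$, and $kl(x,y)=(2+o(1))(x-y)^2$ as $x,y\to1/2$. Since $f$ is square integrable, dominated convergence yields
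$$\frac bz\to K(K+2)+Kr-\rho J_1+2J_2,\qquad\frac I{8z^2}\to K+(K+r)^2+J_2.$$
By (3), both limits equal $K^2+K-2+2r(K-1)+2e^r$, which is positive. So for small $\Delta$ we have $b>0$ and
$$(1+\Delta)I/b\le(1+\varepsilon)\,8z.$$
Fix such a $\Delta$, and put $n=\lceil(1+\Delta)B/b\rceil$ and $n'=\lfloor e^rn\rfloor$.

**The reference laws.** Under $Q_0$, the $k$-th reward of every challenger is Bernoulli with mean $p(k/n)$ for $k\le n$, and with mean $1/2-Kz$ afterwards. The law $Q_j$ differs from $Q_0$ only in the rewards of challenger $j$ after the $n$-th. These have mean $p(k/n)$ for $n<k\le n'$, and mean $1/2+\Delta$ afterwards. The anchor keeps its law throughout.

The log-likelihood ratios of single rewards between $Q_j$ and $P_j$ are bounded, and
$$KL(Q_j,P_j)=nI+o(n)\le(1+\varepsilon)\,8zB+o(B).$$

**The last challenger.** Let $E_j$ be the event that, within $T$ steps, challenger $j$ does not receive pull $n+1$ while another challenger has at most $n$ pulls. On every run some $E_j$ holds: take a challenger that never receives pull $n+1$ if there is one, and otherwise the last to receive it.

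Let $E$ be the event that the anchor's averages all stay at or above $\ell$. By Fact 1, some $j$ has $Q_0(E\cap E_j)\ge\Delta^2/K$. This event does not depend on the rewards $X_{j,k}$ with $k>n$, so it has the same probability under $Q_j$.

On $E\cap E_j$, if arm $j$ is pulled more than $n'$ times, then every other challenger is pulled more than $n$ times. The total payment is then at least
$$Y_j^\ell([n'])+\sum_{\text{challengers }i\ne j}Y_i^\ell([n]).$$
Under $Q_j$ this sum has mean $nb+o(n)$, by the convergence of the weights used in Section A. Its variance is $O(n)$ by Lemma 1(b). It therefore exceeds $B$ with probability tending to 1.

Hence arm $j$ is pulled at most $n'$ times with $Q_j$-probability at least $\Delta^2/K-o(1)$. Lemma 2 completes the proof. $\Box$

## C Proof of Theorem 3

**Lemma 3.** *Take a base instance with an anchor of mean $\mu$ and $K=N-1$ challengers with laws $R_j$ and means $\mu-d_j<\mu$. Form $\nu_j$ by replacing $R_j$ with a law $R_j'$ of mean above $\mu$, where $\log(dR_j/dR_j')$ is bounded $R_j$-almost surely. Let $p_1,\dots,p_K>0$ sum to 1. Then $\{\nu_j\}$ limits the rate to*
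$$\Gamma(\nu_j)=p_j\,KL(R_j,R_j')/d_j.$$
*If the anchor is deterministic, this also holds for soft budgets.*

**(a)** Let the anchor be Bernoulli$(q)$, let $R_j$ be Bernoulli$(0)$, let $R_j'$ be Bernoulli$(1/2)$, and let $p_j=1/K$. Lemma 3 limits the rate to $\log2/(Kq)$.

On these instances, $\lambda m(\lambda)=\log2-\mathbb E\log(1+e^{-\lambda V})$ lies in $(0,\log2)$. So $\gamma$ is finite, $m(\gamma)=q$, and $\gamma\to\infty$ as $q\to0$. It follows that $q\gamma\to\log2$. Taking $q$ small proves (a).

**(b)** Let the anchor always return $\mu_2$. Take $R_j'=D_1$, $R_j(dx)=e^{\theta(\mu_2-x)}D_1(dx)$ and $p_j=1/K$. The definition of $\theta$ makes $R_j$ a probability law, and it differs from $D_1$. Then $0<KL(R_j,D_1)=\theta d_j$, so Lemma 3 gives $\theta/K$.

**(c)** Let the anchor always return $1/2$. Put $d_j=q^{K+1-j}$ and $p_j=1/(jL)$. Let $R_j$ and $R_j'$ be Bernoulli with means $1/2-d_j$ and $1/2+d_j$. As $q\to0$, we have $KL(R_j,R_j')\sim8d_j^2$ and
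$$d_jH(\nu_j)=1+\sum_{i\ne j}\frac{d_j}{d_i+d_j}\to j.$$
Hence $\Gamma(\nu_j)H(\nu_j)\to8/L$ for every $j$. $\Box$

### C.1 Proof of Lemma 3

Fix $\eta>0$ and put $n_j=\lceil(1+2\eta)p_jB/d_j\rceil$. Work in the base instance. If $\ell<\mu$ is close enough to $\mu$, the law of large numbers gives $\sum_jA_j^\ell(n_j)>(1+\eta)B$ with probability tending to 1.

With probability bounded below, the anchor stays at or above $\ell$ and $C(T)\le(1+\eta)B$. For a budget this is Fact 1. For a soft budget with a deterministic anchor it is Markov's inequality. So some fixed challenger $j$ is pulled at most $n_j$ times with probability bounded below.

This probability is unchanged if the rewards of arm $j$ after the $n_j$-th are drawn from $R_j'$. The resulting law has divergence $n_jKL(R_j,R_j')$ from the law of $\nu_j$. Apply Lemma 2, and recall that $\eta$ was arbitrary. $\Box$

## D Proof of Theorem 4

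In Sections D, E and F, fix $0<\varepsilon\le\Delta/4$ and put $\ell=\mu_2+\varepsilon$. Run Algorithm 1 without a horizon, and define two events:

- $\mathcal G$: $|\bar X_{i,k}-\mu_i|\le\varepsilon$ for all $i$ and all $k\ge M$.
- $\mathcal F$: $\mathcal G$ holds and arm 1 is unestablished when the rule stops.

On $\mathcal F$, the level at every call is the empirical mean of an established suboptimal arm, so it is at most $\ell$.

**Lemma 4.** *If Algorithm 1 has $Com(T)\le B$ for all $T$, then for large $B$ and all $T$,*
$$Reg(T)\le2B+T\Pr[\mathcal F]+Te^{-\Omega(B^{3/2})}.$$

**Lemma 5.** *There is a deterministic family $\mathcal S$ of $e^{o(B)}$ sets such that, uniformly over rewards, levels $x$ and $n\le M$,*
$$A_i^x(n)\le\max_{S\in\mathcal S,\ S\subseteq[n]}Y_i^x(S)+o(B).$$

Bounding the maximum by a sum shows how Lemma 5 is used. In an exponential moment where $A_i^x(n)$ has a bounded positive coefficient, we may replace it by $Y_i^x(S)$ for the worst deterministic $S\subseteq[n]$. This loses a factor $e^{o(B)}$.

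Suppose $m(\lambda)\ge x$. Lemma 1(b), with $\phi(w)=\lambda wx+\psi(\lambda w)$, gives
$$\log\mathbb Ee^{\lambda Y_1^x(S)}\le|S|\lambda(x-m(\lambda))\le0.$$
By Lemma 5 and Markov's inequality,
$$\Pr[A_1^x(M)>s]\le e^{-\lambda s+o(B)}\qquad\text{whenever }m(\lambda)\ge x.\tag{4}$$

**Equal shares.** Each pull costs at most 1 and the rule pays at most $N-1$ arms, so the budget holds. Given $0<\lambda<\gamma$, choose $\varepsilon$ so that $\ell\le m(\lambda)$. On $\mathcal F$ we have $A_1^\ell(M)>B'/(N-1)-1$. Now (4) and Lemma 4 give the rate $\gamma/(N-1)$.

**The soft version.** Consider any instance. Suppose the rule last names arm $i$ when it has $n$ pulls and the level is $\ell'$. Earlier levels were no higher, so the rule pays this arm at most
$$A_i^{\ell'}(n)\le n(\ell'-\bar X_{i,n})+\sum_{k\le n}|\bar X_{i,n}-\bar X_{i,k}|\le h_0+\max_{k\le M}k|\bar X_{i,k}-\mu_i|+\sum_{k\le M}|\bar X_{i,k}-\mu_i|.$$
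Rewards have variance at most $1/4$. So each of the last two terms has expectation at most $\sqrt M$, using Doob's $L^2$ inequality for the maximum. Therefore
$$Com(T)\le Nn_0+(N-1)h_0+2N\sqrt M=B.$$

Given $0<\lambda<\theta$, choose $\varepsilon$ so that $\mathbb Ee^{\lambda(\ell-X_{1,1})}\le1$. On $\mathcal F$, some $n\le M$ has $n(\ell-\bar X_{1,n})>h_0$. Hence $\Pr[\mathcal F]\le Me^{-\lambda h_0}$, and Lemma 4 gives the rate $\theta/(N-1)$. $\Box$

### D.1 Proof of Lemma 4

Hoeffding's inequality and a union bound give $\Pr[\neg\mathcal G]=e^{-\Omega(M)}$. On $\mathcal G\setminus\mathcal F$, no established suboptimal arm is a leader in step 3. So each suboptimal arm is pulled at most $M$ times in total.

Let $\mathcal G_0$ be the event that $|\bar X_{i,k}-\mu_i|\le\Delta/8$ for all $i$ and all $k\ge n_0$. Then $\Pr[\neg\mathcal G_0]=e^{-\Omega(\sqrt B)}$. On $\mathcal G_0$, each pull of an arm $i\ne1$ after step 1 costs at least $3\Delta_i/4$. Therefore
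$$Reg(T)\le Nn_0+\tfrac43Com(T)+NM\Pr[\neg\mathcal G_0]+T\Pr[\mathcal F]+T\Pr[\neg\mathcal G].$$
The first three terms total at most $2B$ for large $B$. $\Box$

### D.2 Proof of Lemma 5

Let $p=\lceil\sqrt M\rceil$. For each $n\le M$, divide $[n]$ into at most $p$ consecutive blocks of length at most $p$. Let $\mathcal S$ contain all unions of blocks from each of these divisions. Then $|\mathcal S|\le M2^p=e^{o(B)}$.

Let $S$ be the union of the blocks of $[n]$ on which $x-\bar X_{i,k}$ is always positive. Since $|\bar X_{i,k}-\bar X_{i,k-1}|\le1/k$, each term of the bill in any other block $J$ is at most $\sum_{k\in J}1/k$. The omitted terms thus total at most $p(1+\log M)=o(B)$. $\Box$

## E Proof of Theorem 5

Each pull costs at most 1, so the budget holds. Put $\delta=\mu_1-\ell=\Delta-\varepsilon$. For $z>0$, define
$$U_i(z)=\max\big\{A_i^\ell(n):\ n\le M,\ \ n(\ell-\bar X_{i,n})^++nz\le h\big\},$$
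where the maximum of the empty set is 0.

**Lemma 6.** *Let $\kappa\ge0$, $z=\delta/\rho(\kappa)$ and $\beta=8z$. Uniformly in $\kappa$, in $n\le M$ and in $i$,*
$$\mathbb E\exp\Big(\beta\big[A_1^\ell(M)+\kappa n(\ell+z-\bar X_{1,n})\big]\Big)\le e^{o(B)},\tag{5}$$
$$\mathbb E\exp\big(\beta U_i(z)\big)\le e^{\beta h+o(B)}.\tag{6}$$

Let
$$z^*=\min_{n\le M}\big(\bar X_{1,n}+h/n\big)-\ell,$$
and consider the grid of points $q\delta/(2M)$ for $q\in[M]$.

**Case 1: $z^*<\delta/(2M)$.** Then some $n\le M$ has $n(\ell-\bar X_{1,n})\ge h-1$. Hoeffding's lemma gives $\mathbb Ee^{8\delta(\ell-X_{1,1})}\le1$, so this case has probability at most $Me^{-8\delta(h-1)}$. Since $\rho'\ge1$, we have $h\ge B/\rho_N$. The probability is therefore at most $e^{-8\delta B/\rho_N+o(B)}$.

**Case 2: $\mathcal F$ holds and $z^*\ge\delta/(2M)$.** Let $z$ be the largest grid point not exceeding $z^*$. Define $\kappa\ge0$ by $\rho(\kappa)=\delta/z$, and let $\beta=8z$.

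If $z=\delta/2$, then $\kappa=0$. Otherwise $z^*<z+1/M$. In both cases, the $n$ attaining $z^*$ satisfies
$$\kappa n(\ell+z-\bar X_{1,n})\ge\kappa(h-1).\tag{7}$$

Suppose the rule makes a positive payment for an arm $i\ne1$. Let $n_i$ be its number of pulls just before the last such payment. Then $\bar X_{i,n_i}<\ell$. Arm 1 was also available at that call, so
$$\bar X_{i,n_i}+h/n_i\ge\ell+z^*\ge\ell+z.$$
Thus the rule pays arm $i$ at most $A_i^\ell(n_i)\le U_i(z)$. It pays arm 1 at most $A_1^\ell(M)$, and it pays nothing for the first established arm $i_0\ne1$.

On $\mathcal F$, the rule stops because it has spent more than $B'-1$. Adding (7) gives
$$A_1^\ell(M)+\kappa n(\ell+z-\bar X_{1,n})+\sum_{i\ne1,i_0}U_i(z)\ge B'-1+\kappa(h-1).\tag{8}$$

Now fix deterministic values of $z$, $n$ and $i_0$. Different arms are independent, and $\beta\kappa\le8$. By Lemma 6 and Markov's inequality, (8) has probability at most
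$$\exp\big(-\beta[B+(\kappa-N+2)h]+o(B)\big).$$
The concavity of $\rho$ gives
$$\beta[B+(\kappa-N+2)h]=\frac{8\delta B}{\rho_N}\cdot\frac{\rho(N-2)+(\kappa-N+2)\rho'(N-2)}{\rho(\kappa)}\ge\frac{8\delta B}{\rho_N}.$$

There are at most $NM^2$ triples $(z,n,i_0)$. Together with Case 1, this gives $\Pr[\mathcal F]\le e^{-8\delta B/\rho_N+o(B)}$. Since $\varepsilon$ can be arbitrarily small, Lemma 4 proves the theorem. $\Box$

### E.1 Proof of Lemma 6

Note that $\beta\le4$, so the losses from Lemma 5 are uniform.

For (5), replace $A_1^\ell(M)$ by $Y_1^\ell(S)$. The exponent becomes
$$\beta\sum_j\big(w_j+\kappa\mathbb I[j\le n]\big)(\ell-X_{1,j})+\beta\kappa nz.$$
Let $r=r(\kappa)$. By Hoeffding's lemma, Lemma 1 and $\beta^2/8=\beta z$, the logarithm of the exponential moment is at most
$$-\beta\delta(|S|+\kappa n)+\beta z\big(2|S|+2\kappa(rn+e^{-r}|S|)+\kappa^2n\big)+\beta\kappa nz.$$
This equals
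$$\beta|S|\big[z(2+2\kappa e^{-r})-\delta\big]+\beta\kappa n\big[z(\kappa+1+2r)-\delta\big].$$
Both brackets vanish by (2), which proves (5).

For (6), fix $n\le M$ and $S\subseteq[n]$, and let $v=|S|/n\le1$. Then
$$Y_i^\ell(S)-n(\ell-\bar X_{i,n})^+\le\sum_{j\le n}(w_j-v)(\ell-X_{i,j}).$$
By Lemma 1, the coefficients on the right sum to zero, and their squares sum to at most $n(2v-v^2)\le n$. Hoeffding's lemma and Lemma 5 give
$$\mathbb E\exp\Big(\beta\big[A_i^\ell(n)-n(\ell-\bar X_{i,n})^+-nz\big]\Big)\le e^{o(B)}.$$
For each $n$ admitted in the definition of $U_i(z)$, the subtracted terms total at most $h$. Summing over $n\le M$ gives $\mathbb Ee^{\beta U_i(z)}\le1+Me^{\beta h+o(B)}$, which proves (6). $\Box$

## F Proof of Theorem 6

Levels and allowances never decrease. So the arm removed in stage $k$ receives at most $s_k$ from the rule. Since $\sum_ks_k=B'$, the budget holds.

On $\mathcal F$, arm 1 is removed while unestablished, in some stage $k$ and at some level $\ell'\le\mu_1-3\Delta/4$. Put $g=k/(2H)$ and $n=\tau_1<M$, so that $A_1^{\ell'}(n)>s_k$.

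**Case 1: $\ell'\le\mu_1-g/8$.** Then $A_1^{\mu_1-g/8}(M)>s_k$. By (1), $m(g/2)\ge\mu_1-g/8$. So by (4), this has probability at most $e^{-gs_k/2+o(B)}$.

**Case 2: $\ell'>\mu_1-g/8$.** Since $1/H\le\Delta$, this forces $k\ge2$. Among the $k$ survivors there is then an arm $j\ne1$ with
$$\Delta_j\ge\Delta_k\ge(k-1)/H\ge g.$$
Hence $\ell'-\mu_j\ge7g/8$.

We have $\tau_j\ge n$, and $\tau_j=\infty$ only if $j$ is established. In either case $A_j^{\ell'}(n-1)\le s_k$, so $Y_j^{\ell'}([n])\le s_k+1$. Also $A_1^{\mu_1}(n)>s_k$. Together these give
$$2A_1^{\mu_1}(n)-Y_j^{\mu_j}([n])\ge s_k-1+7gn/8.\tag{9}$$

Fix deterministic $k$, $j$ and $n$. For $S\subseteq[n]$, the variable $2Y_1^{\mu_1}(S)-Y_j^{\mu_j}([n])$ is a centred linear combination of independent rewards. By Lemma 1(b), its squared coefficients sum to at most $10n$. Apply Lemma 5, Hoeffding's lemma and Markov's inequality with parameter $g/2$. The probability of (9) is at most
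$$\exp\Big(-\frac{gs_k}2-\frac{7g^2n}{16}+\frac{5g^2n}{16}+o(B)\Big)\le e^{-gs_k/2+o(B)}.$$

In both cases $gs_k/2=B'/(4LH)$. A union bound over $k$, $j$ and $n$ gives $\Pr[\mathcal F]\le e^{-B/(4LH)+o(B)}$, and Lemma 4 completes the proof. $\Box$
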